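\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Convergence Proof for Online Policy Evaluation\\ with Dynamic UBSR Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UBSR-TD algorithm evaluates a policy from a single trajectory under a dynamic utility-based shortfall risk (UBSR) measure and linear function approximation. Wang and Delage proved its almost sure convergence by means of a general stability theorem for stochastic approximation with Markovian noise. We give a short direct proof that uses no differential equation, Poisson equation or martingale. Time is cut into blocks of nearly equal total step size. One second-moment bound shows that every late block acts almost as a fixed contraction, and boundedness and convergence then follow from the same scalar recursion. The proof needs neither the convexity assumption on the loss nor the regularity assumption on the step sizes of the original theorem. For a loss with slopes in $[\epsilon_1,L_1]$, it also relaxes the condition $\gamma<\epsilon_1/L_1$ on the discount factor to $\gamma<2\sqrt{\epsilon_1L_1}/(\epsilon_1+L_1)$, and this threshold is sharp.
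\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning is the standard way to evaluate a policy in a Markov decision process (MDP) from streaming data. For expected costs, its convergence under linear function approximation is classical \citep{TV97}. A decision-maker concerned with adverse outcomes may replace the expectation by a utility-based shortfall risk (UBSR) measure \citep{FS16}, which amounts to passing the TD error through a nonlinear loss \citep{Shen14}. \citet{WD26} combined this idea with linear features in the UBSR-TD algorithm, and their main theorem is that the algorithm converges almost surely.

The difficulty is that the update is nonlinear, the samples are dependent, and the iterates are not known in advance to be bounded. Wang and Delage resolve it with the ordinary differential equation (ODE) method of \citet{Borkar25}. They use seven lemmas to identify the limit and check the hypotheses of that method, including the stability of a rescaled ODE at infinity. Boundedness and the control of the noise are left to the cited theorem.

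We know of no other proof written for UBSR-TD, but two more direct general methods apply once the mean update is shown to be contractive. The first solves a Poisson equation for the noise \citep{BMP90}. In the streamlined version of \citet{LXZ26}, one adds the solution to a Lyapunov function, bounds the variation of this correction with the iterate and the step size, and applies an almost-supermartingale theorem in the style of \citet{RS71}. The second method is the closest to ours. It groups the iterations into blocks, as \citet[Proposition~4.8]{BT96} did for linear recursions. \citet{Qian26} and \citet{Zhang25} let the total step size of a block tend to zero, split the noise of each block into a martingale difference and a bias, and again apply an almost-supermartingale theorem. For step sizes of order $n^{-r}$ their results require $r>2/3$, whereas the theorem of Wang and Delage allows every $r\in(1/2,1]$.

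This paper shows that none of this machinery is needed for UBSR-TD. We make two contributions.
\begin{itemize}
\item We prove the theorem of \citet{WD26} from two textbook facts: Banach's fixed point theorem and the geometric convergence of a finite ergodic chain. The blocks keep a fixed total step size $s$, and the only random quantities we estimate are weighted counts of transitions, which do not involve the iterates. A deterministic argument then bounds the limiting error by a constant times $s$, and $s$ is arbitrary.

\item The same proof gives a stronger statement. The loss need not be convex or concave on half-lines, the step sizes need only satisfy the Robbins--Monro conditions, and the restriction on the discount factor is weakened to a sharp one.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:conv} states the theorem and its two lemmas, which are proved in full in Appendix~\ref{app:main}. Section~\ref{sec:ext} treats two boundary cases that the theorem does not depend on, and Section~\ref{sec:concl} concludes.

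\section{Preliminaries}\label{sec:prelim}

\textit{Notations:} We write $\norm{\cdot}$ for the Euclidean norm and $\one\{\cdot\}$ for an indicator. Real functions on $\X=\{1,\dots,N\}$ are identified with vectors in $\R^N$.

\subsection{Risk-aware MDPs}

Fixing a policy in a finite MDP leaves a Markov chain $\{X_n\}_{n\ge0}$ on $\X$ with transition kernel $P(x'|x)$, a cost $c:\X\to\R$ and a discount factor $\gamma\in(0,1)$. The law of $X_0$ is arbitrary. A continuous, strictly increasing loss $\ell:\R\to\R$ with $\ell(0)=0$ defines the UBSR measure $\SR(Z):=\inf\{z\in\R:\E[\ell(Z-z)]\le0\}$. The risk-aware value function $V$ solves $V(x)=\SR(c(x)+\gamma V(X'))$ with $X'\sim P(\cdot|x)$. Equivalently, for any constant $\alpha>0$, it is a fixed point of the operator
\[
(\mcH v)(x):=v(x)+\alpha\sum_{x'\in\X}P(x'|x)\,\ell\big(c(x)+\gamma v(x')-v(x)\big).
\]

\subsection{Policy Evaluation with Function Approximation}

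Let $\phi:\X\to\R^d$ be a feature map, and let $\Phi\in\R^{N\times d}$ have rows $\phi(x)^\top$. As in \citet{WD26}, $\Phi$ has full column rank throughout. The task is to approximate $V$ by a function of the form $\Phi\theta$.

\section{UBSR-TD Algorithm}\label{sec:algo}

Let $Y_n:=(X_n,X_{n+1})$ be the $n$th observed transition. For $y=(x,x')\in\X^2$, put
\[
f(\theta,y):=\phi(x)\,\ell\big(c(x)+(\gamma\phi(x')-\phi(x))^\top\theta\big).
\]
Starting from any $\theta_0\in\R^d$, the UBSR-TD algorithm of \citet{WD26} computes
\begin{equation}\label{eq:TD}
\theta_{n+1}=\theta_n+\eta_n f(\theta_n,Y_n),\qquad n\ge0,
\end{equation}
with deterministic step sizes $\eta_n>0$. The choice $\ell(z)=z$ gives linear TD(0).

\section{Convergence for the UBSR-TD Algorithm}\label{sec:conv}

We use one assumption each on the chain, the loss and the step sizes.

\begin{assumption}\label{as:chain}
The kernel $P$ is irreducible and aperiodic.
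\end{assumption}

\begin{assumption}\label{as:slope}
All difference quotients of $\ell$ lie in $[\epsilon_1,L_1]$, where $0<\epsilon_1\le L_1<\infty$.
\end{assumption}

\begin{assumption}\label{as:step}
$\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.
\end{assumption}

By Assumption~\ref{as:chain}, the chain has a unique stationary distribution $q$, all of its entries are positive, and there are $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:mix}
|P^n(x'|x)-q(x')|\le C\rho^n,\qquad \forall x,x'\in\X,\ n\ge0;
\end{equation}
see \citet[Theorem~4.9]{LP17}. The stationary law of a transition and the mean update are
\[
\nu(x,x'):=q(x)P(x'|x),\qquad h(\theta):=\sum_{y\in\X^2}\nu(y)f(\theta,y).
\]
By Assumption~\ref{as:slope}, each $f(\cdot,y)$, and hence $h$, is Lipschitz with constant $K_0:=L_1(1+\gamma)\max_x\norm{\phi(x)}^2$.

Let $\Pi$ be the orthogonal projection onto the column space of $\Phi$ for the norm $\norm{v}_q^2:=\sum_xq(x)v(x)^2$. Wang and Delage define the target $\theta^*$ of the algorithm by the projected Bellman equation
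\begin{equation}\label{eq:proj}
\Phi\theta^*=\Pi\mcH(\Phi\theta^*).
\end{equation}
Our first lemma shows that the target exists and that a short step along $h$ moves toward it. Set
\[
\gamma_*:=\frac{2\sqrt{\epsilon_1L_1}}{\epsilon_1+L_1},\qquad\text{and note that}\qquad \gamma_*\ge\sqrt{\epsilon_1/L_1}\ge\epsilon_1/L_1 .
\]

\begin{lemma}\label{lem:contract}
Under Assumptions~\ref{as:chain} and~\ref{as:slope}, if $\gamma<\gamma_*$, then \eqref{eq:proj} has a unique solution $\theta^*$, which does not depend on $\alpha$. Moreover, there are $\mu,s_0>0$ with $\mu s_0<1$ such that
\[
\norm{\theta+sh(\theta)-\theta^*}\le(1-\mu s)\norm{\theta-\theta^*},\qquad\forall\theta\in\R^d,\ s\in(0,s_0].
\]
\end{lemma}

We will compare one such step with a whole block of iterations. Given $s>0$, define
\[
n_j:=\min\Big\{n\ge0:\sum_{k<n}\eta_k\ge js\Big\},\qquad B_j:=\{n:n_j\le n<n_{j+1}\},\qquad j\ge0.
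\]
Under Assumption~\ref{as:step}, the blocks $B_j$ are finite, deterministic and disjoint, and they cover all $n\ge0$; early ones may be empty. For $j\ge1$ we have $0\le\sum_{k<n_j}\eta_k-js<\eta_{n_j-1}$, and the right side tends to zero. Hence
\begin{equation}\label{eq:mass}
\sum_{n\in B_j}\eta_n\to s\qquad\text{as }j\to\infty.
\end{equation}
The second lemma says that a late block divides this total among the transitions in the proportions $\nu$. It is the only probabilistic step.

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{as:chain} and~\ref{as:step}, for each $s>0$ and $y\in\X^2$, almost surely,
\[
w_j(y):=\sum_{n\in B_j}\eta_n\one\{Y_n=y\}\to s\,\nu(y)\qquad\text{as }j\to\infty.
\]
\end{lemma}

Together the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:chain}--\ref{as:step} hold and let $\gamma<\gamma_*$. Then, almost surely, the iterates \eqref{eq:TD} converge to the unique solution $\theta^*$ of \eqref{eq:proj}.
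\end{theorem}

Theorem~\ref{thm:main} contains the convergence theorem of \citet[Section~4]{WD26}. That theorem has the same conclusion and is also proved under Assumptions~\ref{as:chain}--\ref{as:step}. It requires in addition that $\gamma<\epsilon_1/L_1$, that $\ell$ be convex or concave on each of the two half-lines, and that $\eta_{n+1}^{-1}-\eta_n^{-1}$ have a finite limit. Its boundedness assumption on the features is automatic on a finite state space.

The idea of the proof is as follows. If the iterate were frozen at $\theta$ during the block $B_j$, the updates would add up to $\sum_yw_j(y)f(\theta,y)$, which is close to $sh(\theta)$ by Lemma~\ref{lem:count}. Write $a=\norm{\theta-\theta^*}$. Freezing causes an error of order $s^2(1+a)$, while the step $sh(\theta)$ reduces the distance to $\theta^*$ by at least $\mu sa$. For small $s$ the gain exceeds the error whenever $a$ is above a constant multiple of $s$, however large $a$ may be. This is why boundedness needs no separate proof. Since $s$ appears only in the analysis, we may send it to zero at the end.

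The ingredients have precedents. Blocks of fixed total step size are standard in the ODE method \citep{KC78} and are used by \citet{BT96}. Deducing convergence deterministically from an averaging property of the noise is the approach of \citet{KC78}, \citet{KH96}, \citet{Kou96} and \citet{LCZ25}. Estimating second moments along a subsequence and refining its spacing afterwards is familiar from proofs of the strong law of large numbers, such as that of \citet{Ete81}. Lemma~\ref{lem:contract} combines the contraction argument of \citet{Zar60} with the use of stationarity in \citet{TV97}. It modifies a difference-quotient computation of \citet{WD26}, and the threshold improves because we keep the slope inside the square when bounding the cross term.

To see that $\gamma_*$ cannot be increased, we take the two-state construction of \citet[Section~4]{WD26} with different parameters.

\begin{example}\label{ex:sharp}
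Let $\gamma_*<\gamma<1$ and $\delta:=\sqrt{L_1/\epsilon_1}$. Take the expectile-type loss $\ell(z)=\max\{L_1z,\epsilon_1z\}$, two states with $P(2|1)=P(1|2)=p\in(0,1)$, zero cost, and $\Phi=(1,\delta)^\top$. For $\theta>0$ we have $f(\theta,y)=\theta f(1,y)$, and
\[
\lim_{p\uparrow1}2h(1)=\ell(\gamma\delta-1)+\delta\ell(\gamma-\delta)\ge L_1(\gamma\delta-1)+\epsilon_1\delta(\gamma-\delta)=2L_1\Big(\frac{\gamma}{\gamma_*}-1\Big)>0.
\]
Fix $p<1$ with $h(1)>0$ and let $A:=\max_y|f(1,y)|$. Take $\theta_0=1$ and step sizes that satisfy Assumption~\ref{as:step} and $A\eta_n\le1/2$. Then $\theta_{n+1}=\theta_n(1+\eta_nf(1,Y_n))>0$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\log\theta_n\ge\sum_{k<n}\eta_kf(1,Y_k)-A^2\sum_{k\ge0}\eta_k^2 .
\]
By Lemma~\ref{lem:count} with $s=1$, the contribution of $B_j$ to the first sum tends almost surely to $h(1)>0$. The contribution of an incomplete block is bounded, by \eqref{eq:mass}. Thus $\theta_n\to\infty$ almost surely.
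\end{example}

\section{Extensions}\label{sec:ext}

Each of the two lemmas can be extended without changing the rest of the argument. The proofs are in Appendix~\ref{app:ext}.

\subsection{The Critical Discount Factor}

Theorem~\ref{thm:main} and Example~\ref{ex:sharp} leave only the case $\gamma=\gamma_*$ undecided.

\begin{proposition}\label{prop:critical}
Under Assumptions~\ref{as:chain}--\ref{as:step}, the conclusions of Lemma~\ref{lem:contract} and Theorem~\ref{thm:main} also hold when $\gamma=\gamma_*<1$.
\end{proposition}

Hence, for $\gamma\in(0,1)$, UBSR-TD converges on every instance with slope bounds $\epsilon_1,L_1$ if and only if $\gamma\le\gamma_*$. The expectile at level $\tau$ has slopes $\tau$ and $1-\tau$, so the condition becomes $\gamma\le2\sqrt{\tau(1-\tau)}$. At $\tau=0.9$ this allows $\gamma\le0.6$, where the earlier condition required $\gamma<1/9$.

\subsection{Periodic Chains}

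\citet{WD26} remark that aperiodicity is probably not needed for their theorem. The next result confirms this.

\begin{proposition}\label{prop:periodic}
If $\sum_n|\eta_{n+1}-\eta_n|<\infty$, then Theorem~\ref{thm:main} holds for every irreducible kernel $P$, periodic or not.
\end{proposition}

Their step sizes meet this condition, because $|\eta_{n+1}-\eta_n|=\eta_n\eta_{n+1}|\eta_{n+1}^{-1}-\eta_n^{-1}|$ and $\sum_n\eta_n\eta_{n+1}<\infty$.

\section{Conclusions}\label{sec:concl}

The almost sure convergence of UBSR-TD follows from a scalar inequality for the loss, a second-moment bound for transition counts, and a linear recursion for the error at the ends of blocks. The scalar inequality also identifies the exact range of admissible discount factors. The argument as given is asymptotic and uses the finiteness of the state space; the methods of \citet{Qian26} and \citet{LXZ26} provide rates and allow more general chains. Whether a similarly short analysis exists for the eligibility-trace and Newton variants of \citet{WD26} is a question we leave open.

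\appendix
\section*{Appendices}

\section{Omitted Proofs in Section~\ref{sec:conv}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $m:=(L_1+\epsilon_1)/2$ and $\kappa:=(L_1-\epsilon_1)/(L_1+\epsilon_1)$, so that $1-\kappa^2=\gamma_*^2$. Every difference quotient of $\ell$ equals $mt$ for some $t$ with $|t-1|\le\kappa$. For such $t$ and all $a,b\in\R$, the inequality $(ta-\gamma b)^2\ge0$ gives
\begin{equation}\label{eq:scalar}
2ta(\gamma b-a)\le\gamma^2b^2+\big((t-1)^2-1\big)a^2\le\gamma^2b^2-\gamma_*^2a^2 .
\end{equation}
Fix $\theta,\theta'\in\R^d$ and put $u:=\Phi(\theta-\theta')$. For each $y=(x,x')$ there is such a $t$ with
\begin{equation}\label{eq:secant}
(\theta-\theta')^\top\big(f(\theta,y)-f(\theta',y)\big)=mt\,u(x)\big(\gamma u(x')-u(x)\big).
\end{equation}
Apply \eqref{eq:scalar} and average over $\nu$, both of whose marginals equal $q$. This yields
\begin{equation}\label{eq:mono}
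2(\theta-\theta')^\top\big(h(\theta)-h(\theta')\big)\le-m(\gamma_*^2-\gamma^2)\norm{u}_q^2\le-3\mu\norm{\theta-\theta'}^2
\end{equation}
for a constant $\mu>0$, because $q>0$ and $\Phi$ has full column rank. For $0<s\le s_0:=\min\{\mu/K_0^2,\,1/(2\mu)\}$, it follows that
\[
\norm{\theta+sh(\theta)-\theta'-sh(\theta')}^2\le(1-3\mu s+K_0^2s^2)\norm{\theta-\theta'}^2\le(1-\mu s)^2\norm{\theta-\theta'}^2 .
\]
So $\theta\mapsto\theta+sh(\theta)$ is a contraction of $\R^d$, and by Banach's theorem it has a unique fixed point. In other words, $h$ has a unique zero $\theta^*$. Taking $\theta'=\theta^*$ gives the stated inequality.

Finally, $\Phi\theta=\Pi\mcH(\Phi\theta)$ holds exactly when $\Phi^\top\mathrm{diag}(q)\big(\mcH(\Phi\theta)-\Phi\theta\big)=0$. The left side of this last equation is $\alpha h(\theta)$, so $\theta^*$ is the unique solution of \eqref{eq:proj} for every $\alpha>0$.
\end{proof}

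\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $y=(x,x')$ and let $\xi_n:=\one\{Y_n=y\}-\nu(y)$. By \eqref{eq:mass}, it suffices to show that $\sum_{n\in B_j}\eta_n\xi_n\to0$ almost surely. For $k>n$, the Markov property gives
\[
\E[\xi_k\mid X_0,\dots,X_{n+1}]=\big(P^{k-n-1}(x|X_{n+1})-q(x)\big)P(x'|x).
\]
The variable $\xi_n$ is a function of $(X_n,X_{n+1})$ and $|\xi_n|\le1$. Hence \eqref{eq:mix} gives $|\E[\xi_n\xi_k]|\le C'\rho^{|k-n|}$ for all $n,k$, where $C':=\max\{1,C/\rho\}$. Using $\eta_n\eta_k\le(\eta_n^2+\eta_k^2)/2$, we obtain
\begin{equation}\label{eq:second}
\E\Bigg[\sum_{j\ge0}\Big(\sum_{n\in B_j}\eta_n\xi_n\Big)^2\Bigg]\le C'\sum_{n,k\ge0}\eta_n\eta_k\,\rho^{|k-n|}\le\frac{2C'}{1-\rho}\sum_{n\ge0}\eta_n^2<\infty .
\end{equation}
The series over $j$ is therefore finite almost surely, so its terms tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
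Let $K:=\max\{K_0,\max_y\norm{f(\theta^*,y)}\}$. Each $f(\cdot,y)$ is $K$-Lipschitz, and
\begin{equation}\label{eq:growth}
\norm{f(\theta,y)}\le K\big(1+\norm{\theta-\theta^*}\big).
\end{equation}
Fix $s\in(0,s_0]$ with $4Ks\le1$ and $18K^2s\le\mu$. By \eqref{eq:mass} and Lemma~\ref{lem:count}, on almost every sample path we have, for all large $j$,
\[
\sum_{n\in B_j}\eta_n\le2s\qquad\text{and}\qquad\sum_y|w_j(y)-s\nu(y)|\le Ks^2 .
\]
Fix such a path, consider only such $j$, and set
\[
a_j:=\norm{\theta_{n_j}-\theta^*},\qquad D_j:=\max_{n_j\le n\le n_{j+1}}\norm{\theta_n-\theta_{n_j}} .
\]

Summing the updates within $B_j$ and using \eqref{eq:growth} gives $D_j\le2sK(1+a_j+D_j)$. Since $D_j$ is finite and $2sK\le1/2$,
\begin{equation}\label{eq:within}
D_j\le4Ks(1+a_j).
\end{equation}
Summing the updates over all of $B_j$ gives the identity
\[
\theta_{n_{j+1}}=\theta_{n_j}+sh(\theta_{n_j})
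+\sum_{n\in B_j}\eta_n\big(f(\theta_n,Y_n)-f(\theta_{n_j},Y_n)\big)
+\sum_y\big(w_j(y)-s\nu(y)\big)f(\theta_{n_j},y).
\]
The first sum has norm at most $2sKD_j\le8K^2s^2(1+a_j)$ by \eqref{eq:within}. The second has norm at most $K^2s^2(1+a_j)$ by \eqref{eq:growth}. Lemma~\ref{lem:contract} and the choice of $s$ now give
\[
a_{j+1}\le(1-\mu s)a_j+9K^2s^2(1+a_j)\le\Big(1-\frac{\mu s}{2}\Big)a_j+9K^2s^2 .
\]
Iterating, $\limsup_ja_j\le18K^2s/\mu\le1$. Every $n$ lies in some block, so \eqref{eq:within} implies
\[
\limsup_{n\to\infty}\norm{\theta_n-\theta^*}\le\limsup_{j\to\infty}\,(a_j+D_j)\le\Big(\frac{18K^2}{\mu}+8K\Big)s .
\]
Almost surely, this bound holds simultaneously for $s=1/i$ and all sufficiently large integers $i$. Neither the iterates nor $K$ and $\mu$ depend on $s$, so $\theta_n\to\theta^*$ almost surely.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:ext}}\label{app:ext}

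\begin{proof}[Proof of Proposition~\ref{prop:critical}]
The condition $\gamma<\gamma_*$ was used only to bound the left side of \eqref{eq:mono} by $-3\mu\norm{\theta-\theta'}^2$. By \eqref{eq:secant}, that left side is at most $mQ(u)$, where
\[
Q(u):=\sum_{x,x'}\nu(x,x')\max_{t\in\{1-\kappa,\,1+\kappa\}}2t\,u(x)\big(\gamma_*u(x')-u(x)\big).
\]
The function $Q$ is continuous and homogeneous of degree two. By compactness of the unit sphere and the full column rank of $\Phi$, it suffices to show that $Q(u)<0$ for $u\ne0$.

Averaging \eqref{eq:scalar} gives $Q(u)\le0$. If $Q(u)=0$, then on every transition with $P(x'|x)>0$ the maximizing $t$ gives equality in \eqref{eq:scalar}. This forces $\gamma_*u(x')=(1\pm\kappa)u(x)$, that is, $u(x')=\delta^{\pm1}u(x)$ with $\delta:=\sqrt{L_1/\epsilon_1}>1$. If $u(x)\ne0$ for some $x$, every path of the chain from $x$ back to $x$ must use the factors $\delta$ and $\delta^{-1}$ equally often, so it has even length. This contradicts aperiodicity.
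\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
Aperiodicity entered the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:count}. We reprove that lemma by the classical Poisson decomposition \citep{BMP90}, applied to a single indicator.

Keep $y=(x,x')$ and $\xi_n$ as in the proof of Lemma~\ref{lem:count}. Then $\E[\xi_n\mid X_0,\dots,X_n]=b(X_n)$, where $b(z):=\one\{z=x\}P(x'|x)-\nu(y)$ satisfies $q^\top b=0$. By irreducibility, $I-P$ has rank $N-1$, so its range is $\{v:q^\top v=0\}$. Hence $b=g-Pg$ for some $g\in\R^N$.

The variables $\zeta_n:=\xi_n-g(X_n)+g(X_{n+1})$ are uniformly bounded and satisfy $\E[\zeta_n\mid X_0,\dots,X_n]=0$, so they are orthogonal. The computation \eqref{eq:second} then shows that $\sum_{n\in B_j}\eta_n\zeta_n\to0$ almost surely. Summation by parts, with $\eta_n\to0$ and $\sum_n|\eta_{n+1}-\eta_n|<\infty$, shows that the series $\sum_n\eta_n\big(g(X_n)-g(X_{n+1})\big)$ converges. Its sums over the blocks $B_j$ therefore tend to zero as well. Adding the two gives $\sum_{n\in B_j}\eta_n\xi_n\to0$ almost surely, as required.
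\end{proof}

\end{document}
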